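# Oracle-efficient confidence bands for nonlinear functionals and registered derivatives of dependent functional data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Curves are recorded with noise at $N$ equispaced points on each of $m$ visits to $n$ subjects. An estimator is oracle efficient if it differs by $o_P(n^{-1/2})$ from the average computed from the exact curves. For the $\nu$-th derivative of a mean of smoothness $p$, this is known to be possible when $N\asymp n^\theta$ with $\theta>(2\nu+1)/\{2(p-\nu)\}$. We determine the corresponding threshold for a broad class of nonlinear functionals. We assume that $m$ is fixed, $N$ grows polynomially, the curves lie in a known bounded Hölder class of smoothness $p$, and the errors are sub-Gaussian and independent across subjects and grid points. Dependence among the curves and between visits is arbitrary.

For functionals of the first $\nu$ derivatives that have local polynomial approximations of order $r$, a multiscale estimator is oracle efficient when $\theta>\max\{2\nu+1,(2p+1)/r\}/\{2(p-\nu)\}$. This exponent cannot be lowered for the class. When $p>\nu+1$, landmarks defined by uniformly simple zeros, and curves registered at them, have order $r=p-\nu$. For the derivative of the shift-registered mean we find the minimax sup-norm rate and a necessary and sufficient condition for oracle efficiency. Both include the exact logarithmic factors, each outside one borderline case. For i.i.d. subjects, asymptotically exact simultaneous confidence bands follow.

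## 1. Introduction

Growth, mortality and electrophysiological records are smooth curves seen through noise on a finite grid, often several times for each subject. Much of their analysis rests on the principle that a fine enough grid is as good as exact observation. Cao [6], extending [7], proved this oracle efficiency for the $\nu$-th derivative of the mean of repeatedly recorded curves and derived simultaneous confidence bands (SCB) from it. With $n$ subjects, $N\asymp n^\theta$ grid points and smoothness $p$, the sampling condition is
$$\theta>\theta_0=\frac{2\nu+1}{2(p-\nu)}.\tag{1.1}$$
This exponent is optimal; see [2], and [5] for $\nu=0$. Comparable theory exists for covariance kernels and principal components [1, 12, 13].

Many uses of derivatives are neither linear nor quadratic. The data analysis in [6] ends with a turning point, the age at which the male–female difference in mortality velocity changes sign. When such landmarks vary between subjects, the ordinary mean blurs the features of interest. One then aligns the curves at their landmarks before averaging, which gives the registered, or structural, mean [16, 19].

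The usual approach is to smooth each curve and treat the result as exact. The general justification of this step in [25] makes the reconstruction error of each curve $o_P(n^{-1/2})$, which for derivatives requires $\theta>\theta_0+1$. Plug-in registration is analysed in [8, 16], while the minimax results of [3, 4] concern shifted copies of one common shape. We know of no earlier result that determines how fine the grid must be when both shape and timing vary.

We define what it means for a functional to have *order $r$*, and prove that the oracle threshold for this class is
$$\theta^*(r)=\frac{1}{2(p-\nu)}\max\Big\{2\nu+1,\ \frac{2p+1}{r}\Big\}.\tag{1.2}$$
Thus condition (1.1), designed for the mean, suffices for every functional of order at least $(2p+1)/(2\nu+1)$. Here $p$ is the smoothness of the individual curves, which are assumed to lie in a known bounded class, and the errors are sub-Gaussian. These assumptions are stronger than those needed for the mean.

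The class is closed under smooth operations, evaluation at curve-dependent times and taking uniformly simple zeros. In particular, landmark registration has order $p-\nu$ when $p>\nu+1$. For curves shifted to align a simple zero of the $\nu$-th derivative, we show that $\theta^*(p-\nu)$ is the true threshold. Some values follow.

| $(\nu,p)$ | Mean derivative | Registered derivative | Curve-by-curve reconstruction |
|---|---|---|---|
| $(0,2)$ | $1/4$ | $5/8$ | $5/4$ |
| $(1,3)$ | $3/4$ | $7/8$ | $7/4$ |
| $(1,4)$ | $1/2$ | $1/2$ | $3/2$ |
| $(1,6)$ | $3/10$ | $3/10$ | $13/10$ |

Where registration has a cost, it comes from small oscillations whose phase is tied to the landmark. They survive in the registered average, but their sign cannot be learned from the data.

The construction borrows several ideas. Debiasing a smooth functional by a Taylor expansion goes back to [14], and we use the sample-splitting form of [17]; see also [9]. Bias correction for noisy scalar subject effects is studied in [15]. Landmarks raise a further difficulty: their expansions have coefficients that diverge with the resolution, so undersmoothed estimates cannot simply be inserted. We split each estimate into scales and keep only products whose scale indices have a small sum. Such hyperbolic truncations appear in sparse-grid quadrature [22] and in higher-order influence functions [21]. Polynomials of degree $\log n$ are used as in [18], and the lower bounds use the damping of high frequencies familiar from Gaussian deconvolution [11].

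Section 2 presents the model, the functionals and the estimator. Section 3 gives the oracle bound and the bands, and Section 4 the sharp thresholds. Section 5 discusses implementation. Assumptions and proofs are in the Appendix.

## 2. The model and estimates

### 2.1. Background on nonlinear functionals of dependent curves

Subject $i$ has curves $X_i=(X_{i1},\dots,X_{im})$ on $[0,1]$, and we observe
$$Y_{ijl}=X_{ij}(l/N)+\varepsilon_{ijl},\qquad 1\le i\le n,\quad 1\le j\le m,\quad 1\le l\le N.\tag{2.1}$$
Fix $m$, an integer $\nu\ge0$ and a real $p>\nu$, and put $\beta=p-\nu$. Let $\mathcal E$ be the space of $\nu$ times continuously differentiable $\mathbb R^m$-valued curves, with norm
$$\|x\|=\max_{j\le m}\max_{k\le\nu}\sup_s|x_j^{(k)}(s)|.$$
The Hölder norm $\|x\|_{\mathcal C^p}$ bounds the derivatives up to order $\lceil p\rceil-1$ and the Hölder constant, with exponent $p+1-\lceil p\rceil$, of the last one. The $X_i$ lie in a known set $\mathcal X\subset\{\|x\|_{\mathcal C^p}\le L\}$.

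For functionals $\Phi_t:\mathcal X\to\mathbb R$, $t\in\mathcal T$, the oracle is
$$\bar\mu(t)=n^{-1}\sum_{i=1}^n\Phi_t(X_i).$$
For identically distributed subjects it estimates $\mu(t)=E\Phi_t(X_1)$. The problem of [6] is the case $\Phi_t(x)=m^{-1}\sum_jx_j^{(\nu)}(t)$.

**DEFINITION 1.** Let $r>1$. A uniformly bounded family $\{\Phi_t\}$ has *order $r$* if there are constants $K$ and $C_0$ with the following property. For every $t$, $x_0\in\mathcal X$ and $0<b\le1$, there are $k$-linear forms $Q_k$ on $\mathcal E$, $1\le k\le K$, of norm at most $C_0$, such that
$$\Big|\Phi_t(x)-\Phi_t(x_0)-\sum_{k=1}^Kb^{1-k}Q_k[x-x_0,\dots,x-x_0]\Big|\le C_0b^r\tag{2.2}$$
for all $x\in\mathcal X$ with $\|x-x_0\|\le b$.

Taking $b=\|x-x_0\|$ shows that such functionals are Lipschitz on $\mathcal X$. They need not be defined outside $\mathcal X$, and the forms may depend on $b$.

**THEOREM 1.** *Let $r>1$. All bounds below are uniform in $x\in\mathcal X$ and in any further index.*

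*(i) Suppose $\Phi$ is $\lceil r\rceil-1$ times Fréchet differentiable near the convex hull of $\mathcal X$ in $\mathcal E$. If, on this hull, $\Phi$ and its derivatives are bounded and the last derivative is Hölder with exponent $r+1-\lceil r\rceil$, then $\Phi$ has order $r$.*

*(ii) If $\Phi_1,\dots,\Phi_d$ have order $r$ and $f$ has bounded $\mathcal C^r$ norm on a box containing their range, then $f(\Phi_1,\dots,\Phi_d)$ has order $r$.*

*Now let $I$ be a fixed compact interval. Suppose $\{G(\cdot,s):s\in I\}$ has order $r$ and $G(x,\cdot)$ has bounded $\mathcal C^r$ norm on $I$.*

*(iii) If $T:\mathcal X\to I$ has order $r$, then so has $x\mapsto G(x,T(x))$.*

*(iv) If $\partial_sG\ge c>0$ and each $G(x,\cdot)$ has a zero $T(x)$ in $I$, then $T$ has order $r$.*

When $\beta>1$, one may take $G(x,s)=\pm x_j^{(k)}(s)$ with $k\le\nu$ and $r=\beta$, or the difference of two such curves. Hence uniformly simple zeros and crossing points of these derivatives have order $\beta$.

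Let $\mathbf T(x)$ be a vector of such landmarks and $W(\mathbf T,t)\in[0,1]$ an infinitely differentiable family of time warps. By the chain rule, (ii) and (iii), the $\nu$-th derivative in $t$ of $x_j(W(\mathbf T(x),t))$ has order $\beta$. So do the products of these quantities that define covariances between visits.

### 2.2. Estimation procedure

Define
$$h_0=\Big(\frac{\log n}{N}\Big)^{\frac1{2p+1}},\qquad \delta=h_0^\beta,\qquad \rho=\Big(\frac{\log n}{nN}\Big)^{\frac{\beta}{2p+1}}+N^{-\beta}.\tag{2.3}$$
Here $\delta$ is the accuracy with which one curve can be reconstructed in $\mathcal E$, and $\rho$ is the accuracy for the average of $n$ curves.

*Subgrids and smoothers.* Let $\mathcal G_0$ consist of the points $l/N$ with $l$ odd. For $1\le k\le K$, let $\mathcal G_k$ consist of those with $l\equiv2k\pmod{2K}$. Fix a smooth $\chi$ supported in $[-1,1]$ whose integer translates sum to one.

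For a bandwidth $h$, put $H=\lceil1/h\rceil$ and $I_a=[(a-1)/H,(a+1)/H]\cap[0,1]$. Let $P_a$ be the least squares polynomial of degree $\lceil p\rceil-1$ for the observations in $\mathcal G_k\cap I_a$. For each visit separately, set
$$S_{k,h}Y(s)=\sum_{a=0}^H\chi(Hs-a)P_a(s).$$

*Pilot.* Let $\tilde X_i$ be a point nearest to $S_{0,h_0}Y_i$ in a fixed finite $\delta$-net of $\mathcal X$, contained in $\mathcal X$. Such a net exists by the Arzelà–Ascoli theorem.

*Scales.* Put $h_v=2^{-v}h_0$. With $C_1$ from Lemma 1 below, let $M$ be the largest integer such that
$$h_M\ge\max\{h_0n^{-1/(2p+1)},\ 2C_1K/N\}.$$
Define
$$D_{ik,0}=S_{k,h_0}Y_i-\tilde X_i,\qquad D_{ik,v}=S_{k,h_v}Y_i-S_{k,h_{v-1}}Y_i\quad(1\le v\le M).$$

*Correction.* Take the forms in (2.2) at $x_0=\tilde X_i$ and $b=\delta\log^2n$, and set
$$\hat\Phi_{it}=\Phi_t(\tilde X_i)+\sum_{k=1}^Kb^{1-k}\sum_{v_1+\dots+v_k\le M}Q_k[D_{i1,v_1},\dots,D_{ik,v_k}].\tag{2.4}$$

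Finally, choose a finite set $\mathcal T_n\subset\mathcal T$ so fine that moving $t$ to its nearest point in $\mathcal T_n$ changes each $\Phi_t(x)$ by at most $\rho$. Under (A3) and (A4), one can take $|\mathcal T_n|\le n^{C_3}$ for a constant $C_3$. Let $\hat\mu(t)=n^{-1}\sum_i\hat\Phi_{it}$ on $\mathcal T_n$, extended to $\mathcal T$ by nearest points.

## 3. Confidence bands

### 3.1. Oracle efficiency and asymptotic confidence bands

Let $\mathcal P$ be the set of laws that satisfy (A1) and (A2) and have i.i.d. $X_i$. We call an estimator $\tilde\mu$ *oracle efficient* if, for every $\epsilon>0$,
$$\sup_{P\in\mathcal P}P\{\sqrt n\|\tilde\mu-\bar\mu\|_\infty>\epsilon\}\to0.$$

**THEOREM 2.** *Suppose Assumptions (A1)–(A4) hold and $\{\Phi_t\}$ has order $r$. For all large $n$,*
$$P\Big[\|\hat\mu-\bar\mu\|_\infty>C\{\rho+(\delta\log^2n)^r\}\ \Big|\ X_1,\dots,X_n\Big]\le\frac2n.$$
*The constant $C$ and the required size of $n$ depend only on $m,\nu,p,r,\mathcal T$ and the constants in the assumptions and Definition 1. In particular, $\hat\mu$ is oracle efficient if $N\asymp n^\theta$ with $\theta>\theta^*(r)$.*

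**REMARK 1.** The bound is conditional on the curves, so they may be arbitrarily dependent, even across subjects. The proof also allows $\Phi_t$ to depend on $i$ with uniform constants. This covers bounded fixed weights and missing visits.

**REMARK 2.** For the functionals in Theorem 1(i), unbounded curves are allowed when $\theta>\theta^*(r)$. Suppose the $X_i$ are identically distributed and $\|X_1\|_{\mathcal C^p}$ has all moments, as for a Gaussian process with paths in $\mathcal C^p$. Suppose also that the bounds in Theorem 1(i) and (A4) grow polynomially with the radius of the Hölder ball. For any $\iota>0$, all curves lie in the ball of radius $L_n=n^\iota$ with probability tending to one. Apply Theorem 2 to $Y/L_n$ and $L_n^{-A}\Phi_t(L_n\,\cdot)$, with $A$ fixed and large. The bound is multiplied by $L_n^A$, and remains $o(n^{-1/2})$ for small $\iota$.

Let $\Omega(t,t')=\mathrm{Cov}\{\Phi_t(X_1),\Phi_{t'}(X_1)\}$, and let $\hat\Omega$ be the empirical covariance of the functions $t\mapsto\Phi_t(\tilde X_i)$. Registration can make the variance vanish at a landmark, so we fix $w_0>0$ and use the weight
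$$\hat w(t)=\max\{\hat\Omega(t,t)^{1/2},w_0\}.$$
Let $\hat c_{1-\alpha}$ be the conditional $(1-\alpha)$-quantile of $\|\hat\zeta/\hat w\|_\infty$, where $\hat\zeta$ is centered Gaussian with covariance $\hat\Omega$.

**COROLLARY 1.** *Suppose (A1)–(A5) hold, $\{\Phi_t\}$ has order $r$, and $\hat\mu$ is any oracle-efficient estimator. For $0<\alpha<1$, the band*
$$\hat\mu(t)\pm n^{-1/2}\hat c_{1-\alpha}\hat w(t)$$
*covers $\mu(t)$ for all $t\in\mathcal T$ with probability tending to $1-\alpha$.*

### 3.2. Confidence bands for the difference between two populations

Consider two independent samples with sizes satisfying $n_1/n_2\to\tau\in(0,\infty)$. Compute $\hat w_{\rm diff}$ and $\hat c_{{\rm diff},1-\alpha}$ as above from $\hat\Omega_1+(n_1/n_2)\hat\Omega_2$.

**COROLLARY 2.** *If each sample satisfies the conditions of Corollary 1, then*
$$(\hat\mu_1-\hat\mu_2)(t)\pm n_1^{-1/2}\hat c_{{\rm diff},1-\alpha}\hat w_{\rm diff}(t)$$
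*is an SCB for $\mu_1-\mu_2$ with limiting coverage $1-\alpha$.*

## 4. Sharp sampling thresholds

Throughout this section (A3) holds, and $L$ exceeds a constant depending only on $p$ and $\nu$. We write $u_n\gg u_n'$ if $u_n/u_n'\to\infty$. All lower bounds hold even for Gaussian errors of known variance.

### 4.1. Smooth functionals

**THEOREM 3.** *Let $\mathcal X$ be the whole Hölder ball. For every $r>1$ there is a function $f$, locally of class $\mathcal C^r$, such that the family $\Phi_t(x)=f(x_1^{(\nu)}(t))$, $t\in[0,1]$, has the following properties.*

*(i) No estimator is oracle efficient if $N\asymp n^\theta$ with $\theta<\theta^*(r)$.*

*(ii) If $r>(2p+1)/(2\nu+1)$, an oracle-efficient estimator exists if and only if $N\gg n^{\theta_0}\log n$.*

### 4.2. Derivatives of registered curves

Let $\beta>1$ and $I=[1/3,2/3]$. Let $\mathcal X_*$ consist of the curves in the Hölder ball such that, for each $j$, $x_j^{(\nu+1)}\ge1/2$ on $I$ and $x_j^{(\nu)}$ has a zero $T_j(x)$ in $[2/5,3/5]$. For $\nu=1$ the landmark is a trough; a peak is handled by a change of sign. Put
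$$\Phi_t(x)=m^{-1}\sum_{j=1}^mx_j^{(\nu)}\{T_j(x)+t\},\qquad|t|\le1/3.\tag{4.1}$$
Then $\mu$ is the $\nu$-th derivative of the registered mean. This family satisfies (A4) and has order $\beta$. Define
$$\rho_*=\rho+(\delta/\log n)^\beta.$$

**THEOREM 4.** *Let $\beta>1$, and consider (4.1) on $\mathcal X_*$ under (A1)–(A3).*

*(i) There is $c>0$ such that, for all large $n$ and every estimator $\tilde\mu$,*
$$\sup_{P\in\mathcal P}P\{\|\tilde\mu-\bar\mu\|_\infty\ge c\rho_*\}\ge\tfrac14,\qquad \sup_{P\in\mathcal P}P\{\|\tilde\mu-\mu\|_\infty\ge c(n^{-1/2}+\rho_*)\}\ge\tfrac14.$$

*(ii) For every $\eta>0$ there are a constant $C$ and an estimator $\hat\mu$ such that, for all large $n$,*
$$P\Big[\|\hat\mu-\bar\mu\|_\infty>C\{n^\eta\rho+(\delta/\log n)^\beta\}\ \Big|\ X_1,\dots,X_n\Big]\le\frac2n.$$

**COROLLARY 3.** *In the setting of Theorem 4, the following hold.*

*(a) If $N\asymp n^\theta$ with $\theta\ne1/(\beta-1)$, the minimax rate in probability for estimating $\mu$ in sup-norm is*
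$$n^{-1/2}+\Big(\frac{\log n}{nN}\Big)^{\frac\beta{2p+1}}+\frac1{(\log n)^{\beta}}\Big(\frac{\log n}{N}\Big)^{\frac{\beta^2}{2p+1}}.$$

*(b) If $(2\nu-1)\beta>2\nu+1$, an oracle-efficient estimator exists if and only if $N\gg n^{\theta_0}\log n$.*

*(c) If $(2\nu-1)\beta<2\nu+1$, one exists if and only if*
$$N\gg n^{(2p+1)/(2\beta^2)}(\log n)^{-(p+\nu+1)/\beta}.$$

In the borderline cases $\theta=1/(\beta-1)$ and $(2\nu-1)\beta=2\nu+1$, our upper and lower error bounds differ by at most a factor of order $(\log n)^{3\beta}$. We do not close this gap. The threshold exponent is $\theta^*(\beta)$ in all cases. In particular, (1.1) suffices for $\nu=1$ and $p=4$, the values used in the numerical work of [6].

## 5. Implementation

For Fréchet-smooth functionals, the forms in (2.4) come from the Taylor polynomial. For landmarks, Appendix A.2 constructs them by local interpolation and finitely many Newton steps with a frozen slope. The inner sum in (2.4) has at most $(M+1)^k$ terms, with $M=O(\log n)$. The process $\hat\zeta$ can be simulated by attaching one standard normal multiplier to each centered function $\Phi_t(\tilde X_i)$.

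The error law and the within-subject correlation need not be specified. The method does use $p$ and $\mathcal X$. We have not studied adaptation to these, the cost of the projection defining the pilot, or finite-sample performance.

## Appendix

The letters $c$ and $C$ denote positive constants that may change between occurrences, and $n$ is large.

### A.1. Technical assumptions

The constants $L,\sigma,C_0>0$ and $0<c_0<1$ are fixed.

**(A1)** Each $X_i$ belongs to a known set $\mathcal X\subset\{\|x\|_{\mathcal C^p}\le L\}$.

**(A2)** Given all the curves, the vectors $(\varepsilon_{i1l},\dots,\varepsilon_{iml})$ are independent over $(i,l)$, and $E(e^{u\varepsilon_{ijl}}\mid X_1,\dots,X_n)\le e^{\sigma^2u^2/2}$ for all real $u$.

**(A3)** $n^{c_0}\le N\le n^{1/c_0}$.

**(A4)** $\mathcal T$ is a compact subset of a Euclidean space. On $\mathcal X$, $|\Phi_t|\le C_0$ and $|\Phi_t-\Phi_{t'}|\le C_0|t-t'|^{c_0}$.

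**(A5)** The $X_i$ are i.i.d. with a law that does not depend on $n$, and $\Omega\not\equiv0$.

Assumption (A2) allows heteroscedastic errors with any dependence between visits at the same grid point. Assumption (A5) is used only for the bands.

### A.2. Proof of Theorem 1

By boundedness, it suffices to treat small $b$. Fix $x_0$ and write $y=(x-x_0)/b$ for $x\in\mathcal X$ with $\|x-x_0\|\le b$. Call a function of $x$ *tame* if it equals
$$\sum_{k=0}^KQ_k[y,\dots,y]+O(b^{r-1}),$$
where $K$, the norms of the forms and the remainder constant are bounded uniformly in $x_0$, $b$ and all indices. Tame functions are bounded, and their sums and products are tame. A bounded $\Phi$ has order $r$ exactly when $\{\Phi(x)-\Phi(x_0)\}/b$ is tame, since setting $x=x_0$ shows that $Q_0=O(b^{r-1})$.

For (i), use Taylor's formula with $Q_k=b^{k-1}D^k\Phi(x_0)/k!$.

For (ii), expand $f$ at $(\Phi_1(x_0),\dots,\Phi_d(x_0))$. Up to $O(b^{r-1})$, its increment divided by $b$ is a polynomial with bounded coefficients in the tame functions $\{\Phi_a(x)-\Phi_a(x_0)\}/b$.

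For (iii) and (iv), put $T_0=T(x_0)$. Take nodes $z_a=a$, or $z_a=-a$, for $0\le a\le\lceil r\rceil-1$, with the sign chosen so that all $T_0+bz_a$ lie in $I$. Let $\Pi(z)$ be the polynomial interpolating
$$z\mapsto\{G(x,T_0+bz)-G(x_0,T_0)\}/b$$
at these nodes. Each interpolated value is the tame function $\{G(x,T_0+bz_a)-G(x_0,T_0+bz_a)\}/b$ plus a bounded constant. Hence $\Pi$ has tame coefficients. Comparison with the Taylor polynomial of $G(x,\cdot)$ at $T_0$ gives
$$\{G(x,T_0+bz)-G(x_0,T_0)\}/b=\Pi(z)+O(b^{r-1})\tag{A.1}$$
for bounded $z$ with $T_0+bz\in I$.

Put $z^*=\{T(x)-T_0\}/b$. In (iii), $z^*$ is tame. So is $\Pi(z^*)$, and (A.1) proves the claim.

In (iv), $c|T(x)-T_0|\le|G(x,T_0)-G(x_0,T_0)|\le Cb$. Thus $z^*$ is bounded, and (A.1) gives $\Pi(z^*)=O(b^{r-1})$. Let
$$r'=\min(r,2),\qquad \eta=1-1/r',\qquad \gamma=\partial_sG(x_0,T_0)\in[c,C].$$
The function $G(x,\cdot)-G(x_0,\cdot)$ is $O(b)$ and has bounded $\mathcal C^{r'}$ norm. A difference quotient with step $b^{1/r'}$ therefore shows that $\partial_sG(x,T_0)=\gamma+O(b^\eta)$.

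Interpolation reproduces linear functions, so the polynomial $\Pi(z)-\Pi(0)-z\,\partial_sG(x,T_0)$ has coefficients $O(b^{r'-1})$. It follows that $\Pi'=\gamma+O(b^\eta)$ on bounded sets.

Define $u_0=0$ and $u_{v+1}=u_v-\Pi(u_v)/\gamma$. Every fixed iterate is tame, hence bounded, and
$$|u_{v+1}-z^*|\le Cb^\eta|u_v-z^*|+Cb^{r-1}.$$
After $\lceil(r-1)/\eta\rceil$ steps, $z^*=u_v+O(b^{r-1})$. Thus $z^*$ is tame. ∎

### A.3. Error decomposition and proof of Theorem 2

Moments in the next lemma are conditional on the curves.

**LEMMA 1.** *Let $S$ be the smoother with bandwidth $h$ on one of the subgrids, with spacing $g/N$. Put $\tau_h=\{g/(Nh^{2\nu+1})\}^{1/2}$. There are constants $C_1$ and $C$, independent of $g$, such that the following holds for $C_1g/N\le h\le1$. For $x\in\mathcal X$, $q\ge2$ and every linear functional $\ell$ on $\mathcal E$ of norm at most one,*
$$\|Sx-x\|\le Ch^\beta,\qquad\|\ell(S\varepsilon)\|_{L_q}\le C\sqrt q\,\tau_h,\qquad\big\|\,\|S\varepsilon\|\,\big\|_{L_q}\le C\sqrt{q+\log N}\,\tau_h.$$

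PROOF: In the variable $z=Hs-a$, the points in $I_a$ form a grid of mesh at most $2/C_1$ in $[-1,1]$, $[0,1]$ or $[-1,0]$. The normalized Gram matrix of the monomials is a Riemann sum for a positive definite matrix. Its inverse is bounded if $C_1$ is large. Each coefficient of $P_a$ in the variable $z$ is therefore a sum of $O(Nh/g)$ observations with weights $O\{g/(Nh)\}$.

Apply this to $x$ minus its Taylor polynomial at $a/H$. It gives $|(P_a-x)^{(k)}|\le Ch^{p-k}$ on $I_a$ for $k\le\nu$. The first bound follows from Leibniz's rule and
$$Sx-x=\sum_a\chi(H\cdot-a)(P_a-x).$$

For noise, each coefficient is sub-Gaussian with scale $C\{g/(Nh)\}^{1/2}$. Hence each $(S\varepsilon)_j^{(k)}(s)$, $k\le\nu$, has $L_q$ norm at most $C\sqrt q\,\tau_h$. By the Hahn–Banach and Riesz theorems, $\ell$ is an integral of these evaluations against a measure of total variation at most one. Minkowski's inequality gives the second bound.

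Finally, $\|S\varepsilon\|$ is at most $Ch^{-\nu}$ times the largest absolute value of $O(N)$ such coefficients. This gives the third bound. ∎

We also use Rosenthal's inequality in the following form [20, Theorem 4.1]. For independent centered $\xi_i$ and $q\ge2$,
$$\Big\|\sum_i\xi_i\Big\|_{L_q}\le C\Big\{\sqrt q\Big(\sum_iE\xi_i^2\Big)^{1/2}+q\Big(\sum_iE|\xi_i|^q\Big)^{1/q}\Big\}.\tag{A.2}$$

PROOF OF THEOREM 2: The definitions give $2^M\le n$ and
$$\tau_{h_v}=\Big(\frac g{\log n}\Big)^{1/2}\delta\,2^{(\nu+1/2)v},\qquad\delta\,2^{-\beta M}\le CK^\beta\rho,\qquad\delta\,2^{(\nu+1/2)M}\le\sqrt n\,\rho.\tag{A.3}$$

*The pilot.* We have $\|\tilde X_i-X_i\|\le\delta+2\|S_{0,h_0}Y_i-X_i\|$. Lemma 1 with $g=2$ and $q=2\log n$, Markov's inequality and a union bound give
$$\max_i\|\tilde X_i-X_i\|\le C_2\delta\tag{A.4}$$
with conditional probability at least $1-1/n$. From now on, condition on the curves and the observations on $\mathcal G_0$, and assume (A.4). The collections $(D_{ik,v})_v$ are then independent over $(i,k)$.

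*The bias.* Put $d_{ik,v}=ED_{ik,v}$ for $v\le M$, and $d_{ik,M+1}=X_i-S_{k,h_M}X_i$. For every $k$,
$$\sum_{v=0}^{M+1}d_{ik,v}=X_i-\tilde X_i,\qquad\|d_{ik,v}\|\le C\delta2^{-\beta v}.\tag{A.5}$$
Since $C_2\delta\le b$, we may apply (2.2). Write $|\mathbf v|=v_1+\dots+v_k$, with $0\le v_a\le M+1$. Independence and multilinearity yield
$$\Phi_t(X_i)-E\hat\Phi_{it}=\sum_{k=1}^Kb^{1-k}\sum_{|\mathbf v|>M}Q_k[d_{i1,v_1},\dots,d_{ik,v_k}]+O(b^r).\tag{A.6}$$
At most $(u+1)^{k-1}$ indices have $|\mathbf v|=u$. As $K$ is fixed and $\delta(M+1)/b\le C/\log n$, the double sum is bounded by
$$C\delta2^{-\beta M}\sum_{k=1}^K\{\delta(M+1)/b\}^{k-1}\le C\rho.$$

*The noise.* Let $2\le q\le\log n$. The term $k=1$ in (2.4) telescopes, and its centered part is $Q_1[S_{1,h_M}\varepsilon_i]$. By Lemma 1 and (A.3), this has $L_q$ norm at most $C\rho(qn/\log n)^{1/2}$.

Lemma 1 and (A.5) also give $\|\,\|D_{ik,v}\|\,\|_{L_q}\le C\delta2^{(\nu+1/2)v}$. By independence, the term of degree $k\ge2$ has $L_q$ norm at most
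$$C\delta2^{(\nu+1/2)M}\{\delta(M+1)/b\}^{k-1}\le C\sqrt n\,\rho/\log n.$$
Thus $\xi_{it}=\hat\Phi_{it}-E\hat\Phi_{it}$ satisfies $\|\xi_{it}\|_{L_q}\le C\rho(qn/\log n)^{1/2}$.

Use this bound for the second moment and for $q=\log n$ in (A.2). It gives $\|n^{-1}\sum_i\xi_{it}\|_{L_q}\le C\rho$. By Markov's inequality,
$$P\Big\{\Big|n^{-1}\sum_i\xi_{it}\Big|>Ce^{C_3+1}\rho\Big\}\le n^{-C_3-1}.$$
A union bound over $\mathcal T_n$ costs probability $1/n$. Adding the bias and the discretization error $\rho$ proves the bound. Substituting $N\asymp n^\theta$ gives the last assertion. ∎

### A.4. Proofs of Corollaries 1 and 2

The random functions $t\mapsto\Phi_t(X_i)$ are uniformly bounded and Hölder. By the Jain–Marcus central limit theorem [24, Example 2.11.13], $\sqrt n(\bar\mu-\mu)$ converges in $C(\mathcal T)$ to a centered Gaussian process $\zeta$ with covariance $\Omega$. By oracle efficiency, $\sqrt n(\hat\mu-\mu)$ has the same limit in sup-norm.

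The Lipschitz property, (A.4) and the uniform law of large numbers give $\|\hat\Omega-\Omega\|_\infty\to0$ in probability. Since $\tilde X_i\in\mathcal X$, the increments of $\hat\zeta$ have conditional variance at most $C_0^2|t-t'|^{2c_0}$. Dudley's entropy bound makes its conditional laws uniformly tight. They therefore converge weakly, in probability, to the law of $\zeta$. Also, $\hat w$ converges uniformly to $w(t)=\max\{\Omega(t,t)^{1/2},w_0\}$.

The norm of a nonzero centered Gaussian element of a separable Banach space has a continuous distribution function that is strictly increasing on $(0,\infty)$ [10, Section 11]. Hence $\hat c_{1-\alpha}$ converges in probability to the quantile of $\|\zeta/w\|_\infty$, and Corollary 1 follows. The same argument, with limiting covariance $\Omega_1+\tau\Omega_2$, proves Corollary 2. ∎

### A.5. Proofs of Theorems 3 and 4(i)

Let all visits of a subject have the same curve and the same $N(0,\sigma^2)$ errors. This reduces the problem to $m=1$. Fix an infinitely differentiable $x_*$ with $x_*^{(\nu)}(s)=s-1/2$ on $[1/3,2/3]$ and $x_*^{(\nu)}=0$ on $[0.7,0.8]$.

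*The term $\rho$.* Put $H=\min\{N,\lceil(nN/\log n)^{1/(2p+1)}\rceil\}$, and take a nonzero smooth $\psi$ with compact support in $(0,1)$. For each cell $[k/H,(k+1)/H]\subset[2/3,5/6]$, consider the hypothesis that every subject has the curve
$$x_*(s)+c_1H^{-p}\psi(Hs-k).$$
There are at least $n^c$ hypotheses. Under each, $\bar\mu=\mu$, and in Theorem 4 the landmark is $1/2$. The $\nu$-th derivatives are separated in sup-norm by a constant multiple of $H^{-\beta}\asymp\rho$.

If $H=N$, all hypotheses give the same data law. Otherwise their pairwise Kullback–Leibler divergences are at most
$$Cc_1^2nNH^{-2p-1}\le Cc_1^2\log n.$$
For small $c_1$, Fano's inequality [23, Chapter 2] gives an error of at least $c\rho$ with probability at least $1/4$ under one hypothesis.

*The term $n^{-1/2}$.* Mix two fixed curves that have different values of $\Phi_t$, with weights $1/2$ or $1/2+cn^{-1/2}$. For small $c$, the two samples of curves are within $1/4$ in total variation, and so are the data. Their means differ by a constant multiple of $n^{-1/2}$.

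For the remaining terms, choose a smooth $\psi_0$ supported in $[-1,1]$ with $\psi_0^{(\nu)}=1$ on $[-1/2,1/2]$. Put
$$a_n=\delta/\sqrt{\log n},\qquad u_n(s)=a_nh_0^\nu\psi_0\{(s-1/2)/h_0\}.$$
Let $Z$ be standard normal. The event $|Z|\le3\sqrt{\log n}$ has probability at least $1-n^{-4}$, and on it $\|Zu_n\|_{\mathcal C^p}\le C$.

**LEMMA 2.** *Let $Y^\circ$ be the noisy grid observations of $x+Zu_n$ or of $x-Zu_n$, where $x$ is fixed. There is a constant $C_4$ such that, for $\omega\ge C_4(\log n)/\delta$ and every integer $k\ne0$,*
$$|E(e^{\mathrm ik\omega a_nZ}\mid Y^\circ)|\le n^{-2k^2}.$$

PROOF: We have $\sum_lu_n(l/N)^2\le Ca_n^2Nh_0^{2\nu+1}=C$. Given $Y^\circ$, the variable $Z$ is therefore normal with variance at least some $c>0$. The left side is at most $\exp(-ck^2\omega^2a_n^2/2)$, and $\omega^2a_n^2\ge C_4^2\log n$. ∎

PROOF OF THEOREM 4(i): Choose a multiple $\omega$ of $8\pi$ that satisfies Lemma 2 and has $\omega\asymp(\log n)/\delta$. With $T_0=1/2+a_nZ$, define
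$$X^\pm(s)=x_*(s)-Zu_n(s)\pm\omega^{-p}\cos\{\omega(s-T_0)-\nu\pi/2\}.$$
Let $Y^\circ$ be the observations without the last term, and let $\Theta=\omega a_nZ$ modulo $2\pi$. The data for $X^+$ are a function of $(Y^\circ,\Theta)$. The data for $X^-$ are the same function of $(Y^\circ,\Theta+\pi)$.

By Lemma 2 and Fourier inversion, the conditional density of $\Theta$ given $Y^\circ$ is $(2\pi)^{-1}\{1+O(n^{-2})\}$. The two data laws for one subject are thus within $O(n^{-2})$ in total variation. Now condition $Z$ on $|Z|\le3\sqrt{\log n}$. The resulting laws for $n$ independent subjects are within $O(1/n)$.

The two perturbations of $x_*$ now have bounded $\mathcal C^p$ norms. Their derivatives of order $\nu+1$ are $O(h_0^{\beta-1}+\omega^{1-\beta})=o(1)$. Also $|a_nZ|\le3\delta=o(h_0)$, and for $|s-1/2|\le h_0/2$,
$$(X^\pm)^{(\nu)}(s)=s-T_0\pm\omega^{-\beta}\cos\{\omega(s-T_0)\}.$$
Hence $X^\pm\in\mathcal X_*$, with a landmark $T$ satisfying $|T-T_0|\le\omega^{-\beta}$.

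Both $x_*^{(\nu)}$ and $u_n$ vanish near $T+1/4$. Since $\omega/4$ is a multiple of $2\pi$ and $\beta>1$,
$$\Phi_{1/4}(X^\pm)=\pm\omega^{-\beta}\cos\{\omega(T-T_0)\}=\pm\omega^{-\beta}\{1+o(1)\}$$
uniformly in $Z$. The same formula holds for $\bar\mu(1/4)$ and $\mu(1/4)$.

An estimate within $\omega^{-\beta}/2$ of either quantity would identify the sign. It must therefore fail to be that close with probability at least $1/2-o(1)$ under one of the two laws. Finally, $\omega^{-\beta}\asymp(\delta/\log n)^\beta$. Taking the largest of the lower bounds proves (i). ∎

PROOF OF THEOREM 3: Take
$$f(z)=z+\tfrac14\sum_{k\ge1}k^{-2}2^{-kr}\sin(2^kz).$$
The series converges in $\mathcal C^r$, and $f'\ge1/2$. The family has order $r$ by Theorem 1.

Because $f'\ge1/2$, the bump hypotheses above show that oracle efficiency requires $\sqrt n\rho\to0$. This is equivalent to $N\gg n^{\theta_0}\log n$. If $r>(2p+1)/(2\nu+1)$, the same condition makes $\sqrt n(\delta\log^2n)^r\to0$. Theorem 2 then proves (ii).

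For (i), it remains to treat $\theta<(2p+1)/(2\beta r)$. Choose $\omega=2^k\asymp(\log n)/\delta$ as in Lemma 2. Let $X=Zu_n$, where now $Z$ has density $\phi(z)\{1\pm\sin(\omega a_nz)\}$ and $\phi$ is the standard normal density. By Lemma 2, each data law has density $1+O(n^{-2})$ relative to the law obtained with standard normal $Z$.

For standard normal $Z$ and $u,u'>0$, we have $E\{Z\sin(uZ)\}\ge0$ and
$$E\{\sin(uZ)\sin(u'Z)\}=\tfrac12\{e^{-(u-u')^2/2}-e^{-(u+u')^2/2}\}\ge0.$$
The two values of $\mu(1/2)$ therefore differ by
$$2E\{f(a_nZ)\sin(\omega a_nZ)\}\ge ck^{-2}\omega^{-r}\gg n^{-1/2}.$$
Conditioning on $|Z|\le3\sqrt{\log n}$ places the curves in $\mathcal X$ and changes these means by $O(n^{-2})$. The sample laws are then within $O(1/n)$ in total variation. Since $\bar\mu(1/2)-\mu(1/2)=O_P(n^{-1/2})$, an oracle-efficient estimator would distinguish them consistently, which is impossible. ∎

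### A.6. Proof of Theorem 4(ii)

It suffices to construct an expansion for one visit and then average over visits. Choose $0<\iota<\min(1,\eta/6)$ so small that $R=n^\iota$ satisfies $\delta R\to0$. Fix $q\ge\max\{2,(C_3+1)/\iota\}$. Put
$$K=\lceil\log n\rceil,\qquad b=B\delta/\log n,$$
where $B\ge1$ is a large constant chosen last.

*A polynomial expansion.* Let $x,x_0\in\mathcal X_*$ with $\|x-x_0\|\le C_2\delta$. Denote their $\nu$-th derivatives by $V,V_0$ and their landmarks by $T,T_0$. Then $|T-T_0|\le2C_2\delta=o(bR)$. Put $J=[T_0-bR,T_0+bR]\subset I$.

Let $\kappa$ be a real Schwartz function whose Fourier transform equals one near zero and is supported in $[-1,1]$. Then $\int\kappa=1$, all higher moments of $\kappa$ vanish, and $\sup_k\|\kappa^{(k)}\|_\infty<\infty$. We use the following smoothed form of Kac's counting formula:
$$V(T+t)-V_0(T_0+t)=\int_J\{V(s+t)-V_0(T_0+t)\}\,\kappa\Big(\frac{V(s)}b\Big)V'(s)\frac{ds}b+O(b^\beta).\tag{A.7}$$

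To prove (A.7), substitute $z=V(s)/b$. The new range contains $[-R/4,R/4]$. Since $V'\ge1/2$ and $\beta>1$, the function $u\mapsto V\{V^{-1}(u)+t\}$ has bounded $\mathcal C^\beta$ norm on $V(I)$. Expand it at zero. The remainder contributes $O(b^\beta)$, and the nonconstant monomials integrate to zero over $\mathbb R$. The omitted tails are smaller than every negative power of $n$, which proves (A.7).

We make two replacements in (A.7). First, replace $V'(s)$ by a difference formula
$$\Delta V(s)=\frac Rb\sum_{a=0}^{\lceil\beta\rceil-1}e_aV(s+ab/R),$$
with fixed coefficients $e_a$ that make it exact for polynomials of degree $\lceil\beta\rceil-1$. Its error is $O\{(b/R)^{\beta-1}\}$. Since $|V(s+t)-V_0(T_0+t)|\le C\{\delta+|V(s)|\}$, the integral changes by at most
$$C(b/R)^{\beta-1}(\delta+b)=O(b^\beta).$$

Second, replace $\kappa$ by its Taylor polynomial of degree $K-2$ at $V_0(s)/b$. The increment of its argument is at most $C_2(\log n)/B$. The integral changes by at most $CR(2eC_2/B)^{K-1}$, which is $O(b^\beta)$ for large $B$, by (A3).

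Now write $V=V_0+by^{(\nu)}$. The three factors in the integrand become
$$b\{O(R)+y^{(\nu)}(s+t)\},\qquad\sum_{k=0}^{K-2}\kappa^{(k)}\Big(\frac{V_0(s)}b\Big)\frac{y^{(\nu)}(s)^k}{k!},\qquad O(1)+R\sum_ae_ay^{(\nu)}(s+ab/R),$$
where the $O$-terms do not depend on $x$. The measure $ds/b$ on $J$ has mass $2R$. Multiplying out gives the expansion (2.2), with remainder $O(b^\beta)$, for all $\|x-x_0\|\le C_2\delta$. Its forms are
$$Q_k[y_1,\dots,y_k]=\int\prod_{a=1}^ky_a^{(\nu)}(s_a)\,d\lambda_k(s_1,\dots,s_k),\qquad\|\lambda_k\|_{TV}\le CR^3\frac{4^k}{k!}.\tag{A.8}$$
The constant term is $O(b^\beta)$, as is seen by taking $x=x_0$, and has been absorbed in the remainder.

*The estimator.* Use (2.4) with these forms and these values of $K$ and $b$. The pilot is unchanged, so (A.4)–(A.6) remain valid with $r=\beta$. Lemma 1 with $g=2K$, together with (A.3) and (A.5), gives
$$\sup_s\|D^{(\nu)}_{ik,v}(s)\|_{L_q}\le C\sqrt q\,\delta2^{(\nu+1/2)v}.$$
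With $C_\iota=\sum_{v\ge0}2^{-\iota v}$ and $2^{\iota M}\le R$, we have
$$\sum_{|\mathbf v|>M}2^{-\beta|\mathbf v|}\le R\,2^{-\beta M}C_\iota^k,\qquad\sum_{|\mathbf v|\le M}2^{(\nu+1/2)|\mathbf v|}\le R\,2^{(\nu+1/2)M}C_\iota^k.$$
For any $C'$ independent of $B$, taking $B\ge C'/\iota$ yields
$$b\sum_{k\ge1}\frac{(C'\delta/b)^k}{k!}\le C'\delta e^{C'\delta/b}=C'\delta n^{C'/B}\le C'\delta R.$$

Apply these bounds to (A.6) and (2.4), using (A.8), Minkowski's inequality and independence between subgrids. For large $B$, (A.3) gives
$$|E\hat\Phi_{it}-\Phi_t(X_i)|\le CR^5\delta2^{-\beta M}+Cb^\beta\le CR^6\rho+Cb^\beta,$$
$$\|\hat\Phi_{it}-E\hat\Phi_{it}\|_{L_q}\le CR^5\delta2^{(\nu+1/2)M}\le CR^5\sqrt n\,\rho.$$
By (A.2) with $q$ fixed, the average of the centered terms has $L_q$ norm at most $CR^5\rho$. It exceeds $CR^6\rho$ in absolute value with probability at most $R^{-q}\le n^{-C_3-1}$. A union bound over $\mathcal T_n$ completes the proof, since $R^6\le n^\eta$. ∎

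### A.7. Proof of Corollary 3

The lower bounds and the necessity statements follow from Theorem 4(i). Hoeffding's inequality and chaining give $\|\bar\mu-\mu\|_\infty=O_P(n^{-1/2})$ uniformly over $\mathcal P$.

For (a), the term $N^{-\beta}$ is polynomially smaller than $(\delta/\log n)^\beta$. Up to logarithms, the other two terms of $\rho_*$ are
$$n^{-(1+\theta)\beta/(2p+1)}\quad\text{and}\quad n^{-\theta\beta^2/(2p+1)}.$$
If $\theta>1/(\beta-1)$, the first is polynomially larger, and Theorem 2 attains $\rho_*$. If $\theta<1/(\beta-1)$, the second is polynomially larger, and Theorem 4(ii) with small $\eta$ attains $\rho_*$.

The conditions on $N$ in (b) and (c) are equivalent to $\sqrt n\rho\to0$ and $\sqrt n(\delta/\log n)^\beta\to0$, respectively. The difference $\theta_0-(2p+1)/(2\beta^2)$ has the sign of $(2\nu-1)\beta-(2\nu+1)$.

In case (b), the condition on $N$ therefore makes $(\delta\log^2n)^\beta$ polynomially smaller than $n^{-1/2}$, and Theorem 2 gives oracle efficiency. In case (c), it makes $\rho$ polynomially smaller than $n^{-1/2}$, and Theorem 4(ii) with small $\eta$ gives oracle efficiency. ∎
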